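# Localized unspecialized states in soft-committee machines with non-Gaussian inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-line learning is studied in soft-committee machines with $K$ error-function units, normalized weights and a matching random teacher. At high temperature, the known unspecialized state of a large machine is metastable up to $P\approx4\pi NK^2/\beta$ examples. This result was obtained for i.i.d. inputs specified only by their mean and variance. We prove that for large $K$ it bounds all unspecialized minima of the free energy if the inputs are Gaussian, but not in general. For $\pm1$ inputs, an unspecialized minimum persists up to at least $P\propto NK^4/\beta$. For uniform inputs, symmetric ternary inputs, and certain densities arbitrarily close to the Gaussian, such a minimum never disappears. In these additional states, each hidden unit concentrates its weight on one input. For sparse ternary inputs and a range of $P$, localization also lowers the equilibrium free energy below the known value.

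&nbsp;

The statistical physics of learning describes a large network by a few overlaps of its weight vectors [1]. The reduction rests on the central limit theorem, by which the fields of the hidden units are Gaussian whatever the law of the individual inputs.

On this basis Biehl, Schlösser and Ahr [2] analysed the soft-committee machine at high training temperature; see [3] for earlier work. For a large number $K$ of hidden units, they found that the equilibrium specializes at $P\propto NK/\beta$ examples, while an unspecialized state remains metastable up to $P=4\pi NK^2/\beta$. The theory has since been extended to finite temperatures and other activations [4–6]. According to [5], the unspecialized branch continues beyond this point as a negatively specialized one.

Rigorous universality theorems for such problems restrict the weights to be spread over many inputs [7,8]. Without this restriction, the on-line dynamics of phase retrieval depends on the input law [8], and a specially constructed neuron can fail to learn a one-coordinate target from binary inputs [9]. Localized weights also emerge in tasks built on spatially correlated non-Gaussian data [10,11]. Spurious minima with Gaussian inputs are known for rectified linear units [12]. To our knowledge, it has not been determined whether the input law affects the phases of [2].

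In this Letter we show that it does, although the inputs are independent and the teacher singles out none of them. Placing a finite fraction of a weight vector on one input costs an entropy of order $N$, just as specialization does. Localized students therefore compete with the usual ones. We construct localized states in which all student–teacher overlaps are equal, and we bound from below the number of examples they survive.

Student and teacher compute
$$
\sigma(\xi)=\frac1{\sqrt K}\sum_{i=1}^K g(J_i\cdot\xi),\qquad
\tau(\xi)=\frac1{\sqrt K}\sum_{j=1}^K g(B_j\cdot\xi),\qquad g(x)=\operatorname{erf}(x/\sqrt2),
\tag{1}
$$
with unit vectors $J_i,B_j\in\mathbb R^N$. As $N\to\infty$ at fixed $K$, we assume $B_i\cdot B_j\to\delta_{ij}$ and $\max_a|B_{ja}|\to0$, as is the case for random teachers. The components of $\xi$ are i.i.d. with a law $\mu$. Throughout, $\mu$ is symmetric, has unit variance and has all moments finite.

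The training error $\varepsilon_t$ is the mean of $\frac12(\sigma-\tau)^2$ over $P$ independent examples, and the generalization error $\varepsilon_g$ is its expectation. The Gibbs measure has density proportional to $e^{-\beta P\varepsilon_t}$ with respect to the uniform probability measure on the $K$ spheres. We put $\alpha=\beta P/(NK)$.

To allow for localization, we treat the first $K$ inputs separately. A similar splitting is used in the large deviation theory of random matrices [13]. Apply the Gram–Schmidt procedure to the coordinate vectors $e_1,\dots,e_K$ followed by the $B_j$. This gives vectors $\hat B_j$ with $|\hat B_j-B_j|\to0$. Decompose orthogonally
$$
J_i=\sum_{a\le K}W_{ia}e_a+\sum_jR_{ij}\hat B_j+J_i^\perp ,
$$
and let $V$ be the positive square root of the Gram matrix of the $J_i^\perp$. The order parameter is the $K\times3K$ matrix $U=(W,R,V)$. Its rows $u_i$ are unit vectors, and the student overlaps are $Q=UU^T$.

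Let $X=(\xi_1,\dots,\xi_K,y,\eta)$, where $y,\eta\in\mathbb R^K$ are independent standard Gaussian vectors. Energy and free energy are
$$
E(U)=\frac12\Big\langle\Big[\sum_i g(u_i\cdot X)-\sum_jg(y_j)\Big]^2\Big\rangle,\qquad f=\alpha E-\ln\det V .
\tag{2}
$$
Here $E/K$ represents the generalization error. For $W=0$, Eq. (2) is the free energy of [2], for every $\mu$. Theorem 2 below shows that strict local minima of $f$ are metastable in the full weight space. We call $U$ *unspecialized* if all $K^2$ overlaps $R_{ij}$ have the same value $S$.

The input law will enter through a single number. For $\xi\sim\mu$, put $m=\langle\xi g(\xi)\rangle$, $\gamma=\langle g'(\xi)\rangle$, $r(x)=g(x)-mx$ and $\mathcal L=\partial_x^2-x\partial_x$, and define
$$
\lambda(\mu)=\operatorname{Var}g'(\xi)+\langle r\,\mathcal Lg\rangle=\tfrac12\langle\mathcal L(r^2)\rangle-\langle r'\rangle^2 .
\tag{3}
$$
The two forms agree because $\langle\xi r\rangle=0$. Averages of the type $\langle\mathcal L\phi\rangle$ also decide the stability of coordinate directions in independent component analysis [14].

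**Theorem 1.** *There are positive constants $K_0,\alpha_0,c,C$, depending only on $\mu$, such that the following holds for $K\ge K_0$.*

*(a) For Gaussian inputs, $f$ has no unspecialized local minimum if $\alpha>4\pi K+C$. No symmetry of $Q$ is assumed.*

*(b) For inputs $\pm1$, $f$ has an unspecialized local minimum with positive definite Hessian whenever $\alpha_0\le\alpha\le cK^3$.*

*(c) If $\lambda(\mu)>0$, such a minimum exists for every $\alpha\ge\alpha_0$. Moreover, $E$ itself has an unspecialized local minimum with $V=0$ and positive definite Hessian.*

*In (b) and (c), up to errors $O(\alpha^{-1/2}+K^{-1})$, with $\alpha=\infty$ for the minimum of $E$,*
$$
W_{ii}=1,\qquad E/K=\varepsilon_\infty:=\tfrac12\left(\tfrac13-\tfrac1\pi\right)+\tfrac12\langle r^2\rangle .
\tag{4}
$$

Gaussian and binary inputs both have $\lambda=0$. The following three examples have $\lambda>0$.

For *ternary* inputs, $\xi=0$ with probability $1-p$ and $\xi=\pm p^{-1/2}$ otherwise, where $0<p<1$. Here $r$ vanishes on the support, so $\lambda=\operatorname{Var}g'(\xi)>0$. For these and for binary inputs, $\varepsilon_\infty$ is exactly half the plateau value of [2].

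For *uniform* inputs on $[-x_0,x_0]$, $x_0=\sqrt3$, integration by parts gives $m=g(x_0)/x_0+g'(x_0)/2$ and
$$
\lambda=\frac{r(x_0)r'(x_0)}{x_0}-\frac56r(x_0)^2+\frac12\langle r^2\rangle
\ge\frac{g'(x_0)}2\Big[\frac{g(x_0)}{x_0}-\frac74g'(x_0)\Big].
$$
This is positive, since $g(x_0)/x_0>0.52$ and $g'(x_0)<0.18$.

For *nearly Gaussian* inputs, multiply the Gaussian density by $1+\epsilon\psi$. Take $\psi$ even, smooth, compactly supported, and orthogonal in the Gaussian average to all polynomials up to a chosen degree, at least two. Put $r_0=g-x/\sqrt\pi$. The Gaussian averages of $\mathcal L\phi$ and $r_0'$ vanish, so
$$
\lambda=\tfrac\epsilon2\langle\psi\,\mathcal L(r_0^2)\rangle_{\rm Gauss}+O(\epsilon^2).
$$
The even function $\mathcal L(r_0^2)$ is not a polynomial, because its expansion at infinity contains $2|x|/\sqrt\pi$. We can therefore choose $\psi$ so that $\lambda>0$ for all small $\epsilon>0$. Thus neither matching finitely many Gaussian moments nor a density ratio close to one guarantees that the unspecialized minima eventually disappear.

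We begin the proof of Theorem 1 with Gaussian inputs. In this case [2,15]
$$
E=\tfrac12\sum_{i,j}\kappa(Q_{ij})-\sum_{i,j}\kappa(R_{ij})+K/6,\qquad\kappa(x)=\tfrac2\pi\arcsin\tfrac x2 .
$$
A local minimum has $W=0$, since shrinking $W$ at fixed $Q,R$ increases $\det V$. Put $\Sigma=V^2=Q-RR^T$, and assume $R_{ij}=S$ and $\alpha\ge1$. Stationarity gives $(\Sigma^{-1})_{ij}=\alpha\kappa'(Q_{ij})$ for $i\ne j$, and $(\Sigma^{-1}R)_{ij}=\alpha\kappa'(S)$. Hence
$$
\frac{\kappa'(S)}S=\frac{\operatorname{tr}\Sigma^{-1}}{\alpha K}+\frac1K\sum_{i\ne j}\kappa'(Q_{ij}).
\tag{5}
$$
Since $1\le\pi\kappa'(x)\le1+x^2$, we get $0<S\le2/(K-1)$ and $\Sigma_{ii}=1-KS^2=1-O(1/K)$. The matrix $\kappa'(Q_{ij})$ is positive semidefinite by the Schur product theorem, so
$$
K=\operatorname{tr}(\Sigma^{-1}\Sigma)\ge\Sigma_{11}\left[\operatorname{tr}\Sigma^{-1}-\alpha K\kappa'(1)\right].
$$
The first term in (5) is therefore bounded. Let $\Lambda\ge\Sigma_{11}$ be the largest eigenvalue of $\Sigma$. As $K^{-1}\operatorname{tr}Q^2\le\Lambda+K^2S^2$, Eq. (5) gives $1/S\le K+\Lambda+C$.

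Now add $\theta xz^T$ to $R$ at fixed $Q$. Here $x$ is a unit eigenvector for $\Lambda$, and $z$ is a unit vector whose components sum to zero. The free energy changes by $\frac12\theta^2[1/\Lambda-\alpha\kappa''(S)]+O(\theta^3)$. Since $\kappa''(S)\ge S/(4\pi)$, stability requires $\alpha\le4\pi/(S\Lambda)\le4\pi K+C$. This proves (a).

We treat (b) and (c) together, putting $n=2$ in case (b) and $n=1$ in case (c). In this proof, all constants, including those in $O(\cdot)$ and $\asymp$, depend only on $\mu$. Let $e_i$ and $u_j^*$ be the unit vectors of $\mathbb R^{3K}$ that select $\xi_i$ and $y_j$. Write
$$
u_i=\sqrt{1-|d_i|^2}\,e_i+d_i,\qquad d_i\perp e_i,\qquad z_i=d_i\cdot X .
$$
Gradients and Hessians refer to the matrix $D$ with rows $d_i$ and to the Frobenius norm $\|D\|$.

All derivatives of $g$ are bounded, and all moments of $u\cdot X$ are bounded uniformly over unit vectors $u$ by the Marcinkiewicz–Zygmund inequality. Consequently, on $|d_i|\le\frac12$, each derivative of the map $d_i\mapsto g(u_i\cdot X)\in L^2$ is bounded independently of $K$. The Taylor remainders below are uniform for this reason.

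The first step is to separate the linear part of each unit. Let $\Pi$ be the orthogonal projection of $L^2$ that removes the linear functions of $X$. Put
$$
\ell(u)=\langle Xg(u\cdot X)\rangle,\qquad k(u,u')=\langle\Pi g(u\cdot X)\;\Pi g(u'\cdot X)\rangle,\qquad L=\sum_i\ell(u_i)-\frac1{\sqrt\pi}\sum_ju_j^* .
$$
Then
$$
E=\tfrac12|L|^2+\tfrac12\sum_{i,j}k(u_i,u_j)-\sum_{i,j}k(u_i,u_j^*)+\tfrac K2\left(\tfrac13-\tfrac1\pi\right).
\tag{6}
$$
The kernel $k$ is small when its arguments share little weight.

**Lemma 1.** *For unit vectors $u,u'$, let $\omega=\sum_a|u_au'_a|$. Then $|k(u,u')|\le C\omega^3$. For binary inputs, $i\ne j$ and $|d_i|^2,|d_j|^2\le t'\le1/100$, we have moreover*
$$
|k(u_i,u_j)-\gamma^2W_{ij}W_{ji}\,d_i\cdot d_j|\le Ct'\omega^3,\qquad|k(u_i,u_l^*)|\le Ct'\omega^3\quad(1\le l\le K),
\tag{7}
$$
*where $\omega$ refers to the pair in question.*

*Proof.* Take the orthogonal Hoeffding decomposition $F=g(u\cdot X)=\sum_TF_T$ over sets $T$ of coordinates. Let $\Delta_a$ subtract the average over $X_a$. For distinct $a,b,c$, the function $\Delta_a\Delta_b\Delta_cF=\sum_{T\ni a,b,c}F_T$ is an average of third differences of $g$. Its norm is at most $C|u_au_bu_c|$. By Cauchy–Schwarz, the sets with $|T|\ge3$ contribute $O(\omega^3)$ to $k$.

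For $|T|\le2$, the conditional mean of $F$ given $X_T$ is $\phi(\sum_{a\in T}u_aX_a)$, with $\phi$ odd and $|\phi'''|\le C$. Thus $F_\emptyset=0$, and $F_{\{a\}}$ is linear up to an error of norm $O(|u_a|^3)$.

The function $F_{\{a,b\}}$ has a part even in $X_a$ and odd in $X_b$, and an orthogonal part with the roles exchanged. The first is $\Delta_a$ applied to $\frac12[\phi(x+z)-\phi(x-z)]=\phi(z)+O(x^2|z|)$, where $x=u_aX_a$ and $z=u_bX_b$. Its norm is $O(u_a^2|u_b|)$. These contributions also sum to $O(\omega^3)$.

For binary inputs, expand in the orthonormal Walsh–Hermite basis. Use Gaussian integration by parts and the identity $\langle\xi\phi(\xi)\rangle=\frac12\int_{-1}^1\phi'$. The coefficient of multi-index $\nu$ is
$$
u^\nu c_\nu(u)/\sqrt{\nu!},\qquad c_\nu(u)=\langle g^{(|\nu|)}(u\cdot X^{[\nu]})\rangle .
$$
In $X^{[\nu]}$, the binary coordinates occurring in $\nu$ are replaced by uniform variables on $[-1,1]$.

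Only odd degrees $l\ge3$ enter $k$. The Fourier representation of $g'$ gives $|g^{(l)}|\le(l-2)!!\le\sqrt{(l-1)!}$. By the multinomial theorem, degree $l$ contributes at most $\omega^l/l$. Since $\omega\le3\sqrt{t'}$, the degrees $l\ge5$ contribute $O(t'\omega^3)$.

In degree three we use a special property of the activation (1):
$$
g'''(\pm1)=0,\qquad g''(1)=-g'(1)=-\gamma .
$$
It gives $c_\nu(u_i)=O(t')$ if $\xi_i$ does not occur in $\nu$, and $c_\nu(u_i)=-\gamma+O(t')$ if it does. For the pair $u_i,u_j$, only the monomials $\xi_i\xi_jX_a$ escape a factor $t'$, and they give the term subtracted in (7). For the pair $u_i,u_l^*$, no monomial does. ∎

Next we isolate the leading nonlinear term of the energy. Define $\Psi$ by
$$
E=K\varepsilon_\infty+\tfrac12|L|^2+\Phi+\Psi,\qquad
\Phi=\begin{cases}\frac\lambda2\|D\|^2&n=1,\\[3pt]
\frac{\gamma^2}8\big\langle\big[\sum_i\xi_i(z_i^2-|d_i|^2)\big]^2\big\rangle&n=2.\end{cases}
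\tag{8}
$$
Let $G_i$ be the $i$-th row of $(R,V)$. For $n=2$, orthogonality of the basis gives
$$
\frac{2\Phi}{\gamma^2}=\sum_{i<j<l}(W_{ij}W_{il}+W_{ji}W_{jl}+W_{li}W_{lj})^2+\sum_{i<j}|W_{ij}G_i+W_{ji}G_j|^2+\frac12\sum_i|G_i|^4 .
\tag{9}
$$
We will find a stationary point among the site-symmetric, unspecialized states
$$
W_{ij}=\hat W/K\ \ (i\ne j),\qquad R_{ij}=\hat S/K,\qquad V_{ij}=v\,\delta_{ij}+(w-v)/K,
\tag{10}
$$
and then prove its stability against arbitrary perturbations. Put $t=v^2+1/K$. For bounded $\hat W,\hat S,w$, we have $|d_i|^2\le Ct$.

**Lemma 2.** *At a state (10) with bounded $\hat W,\hat S,w$ and sufficiently small $t$, the full Hessian of $\Psi$ has operator norm $O(t^n)$. Also $\|\nabla\Psi\|=O(t^n\sqrt{Kt})$ and $\Psi=O(Kt^{n+1})$.*

*Proof.* By (6), $\Psi$ consists of one-unit terms and pair terms. For one unit,
$$
\Pi g(u_i\cdot X)=r(\xi_i)+[g'(\xi_i)-\gamma]z_i+\tfrac12\Pi\big[g''(\xi_i)z_i^2-|d_i|^2\xi_ig'(\xi_i)\big]+O(|d_i|^3).
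$$
The function $k(u_i,u_i)$ is even in $d_i$, so it equals $\langle r^2\rangle+\lambda|d_i|^2+O(|d_i|^4)$. For binary inputs, the first two terms of the expansion vanish and the third is $-\frac\gamma2\xi_i(z_i^2-|d_i|^2)$. In both cases the one-unit term of $\Psi$ is $O(|d_i|^{2n+2})$, and its Hessian is $O(t^n)$.

Up to sign, the pair terms are $k(u_i,u_j^*)$ and $k(u_i,u_j)$. For $n=2$, the cross terms of $\Phi$ supply exactly the subtraction in (7).

Let $A$ be the $2K\times3K$ matrix whose rows are the entrywise absolute values of the vectors $e_i+d_i$ and $u_j^*$. Distinct rows have scalar product $O(1/K)$. Row and column sums are bounded, so $A$ has bounded operator norm. Given a perturbation $H$ of $D$, extend it by zero rows for the teacher, and let $|H|$ be its entrywise absolute value. The matrix $\Omega=|H|A^T+A|H|^T$ satisfies $\|\Omega\|\le C\|H\|$.

Consider the pair term $\varphi(\theta)$ of rows $i\ne j$ along $D+\theta H$. Put $h=|H_i|+|H_j|$, the sum of the lengths of these two rows of $H$. We may assume $h>0$. For $|\theta|\le\rho:=(K\Omega_{ij}+\sqrt K\,h)^{-1}$, the perturbed rows of $D$ have squared length $O(t)$, and
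$$
\omega\le C/K+|\theta|\Omega_{ij}+\theta^2h^2=O(1/K).
$$
Lemma 1 gives $|\varphi|\le Ct^{n-1}K^{-3}$ on this interval, and smoothness gives $|\varphi^{(8)}|\le Ch^8$. By Taylor's theorem and the equivalence of norms on polynomials of degree seven,
$$
|\varphi''(0)|\le C\big(\rho^{-2}\sup|\varphi|+\rho^6\sup|\varphi^{(8)}|\big)\le Ct^{n-1}\big(\Omega_{ij}^2/K+h^2/K^2\big).
$$
The sum over all pairs is at most $Ct^{n-1}\|H\|^2/K\le Ct^n\|H\|^2$.

Finally, $\Psi$ and its gradient vanish at $D=0$. Integration along the ray to $D$, which has length $O(\sqrt{Kt})$, gives the other two bounds. ∎

We now locate the stationary point. At a state (10), the vector $L$ is constant on each of the blocks $\xi,y,\eta$, with values
$$
L_1=M+(1-K^{-1})\hat W\,\tilde\Gamma,\qquad L_2=\hat S\,\Gamma-\pi^{-1/2},\qquad L_3=w\,\Gamma .
\tag{11}
$$
Here
$$
M=\langle\xi_1g(u_1\cdot X)\rangle,\qquad\Gamma=\langle g'(u_1\cdot X)\rangle,\qquad\tilde\Gamma=\int_0^1\langle\xi_2^2\,g'(u_1\cdot X-\theta W_{12}\xi_2)\rangle\,d\theta .
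$$
These are smooth even functions of $d_1$, equal to $m,\gamma,\gamma$ at $d_1=0$. They depend on $V$ only through $VV^T$, as does $\Psi$, so they and $\Psi$ are even in $v$ and in $w$ separately. The derivatives of $M,\Gamma,\tilde\Gamma$ are therefore $O(\sqrt{t/K})$ with respect to $\hat W$ and $\hat S$, $O(|v|)$ with respect to $v$, and $O(|w|/K)$ with respect to $w$.

Put $\hat W_0=-m/\gamma$ and $\hat S_0=1/(\sqrt\pi\gamma)$, and consider the box
$$
|\hat W-\hat W_0|\le\delta,\qquad|\hat S-\hat S_0|\le\delta,\qquad0<v,w\le\delta .
$$
We first choose $\delta$ small, and then $K_0\ge\delta^{-2}$ and $\alpha_0$ large. Thus $t\le2\delta^2$. The constants in the following estimates do not depend on $\delta$.

On the box, Eq. (11) gives $(L_1,L_2)=\gamma(\hat W-\hat W_0,\hat S-\hat S_0)+O(t)$. Also
$$
G_i\cdot G_j=v^2\delta_{ij}+(\hat S^2+w^2-v^2)/K,\qquad|G_i|^2\asymp t .
$$
By (8) and (9), $\partial_v\Phi\asymp Kvt^{n-1}$ and $\partial_w\Phi=O(w)$, while the other two derivatives of $\Phi$ are $O(t^{n-1})$. Together with Lemma 2, this yields
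$$
\begin{aligned}
(\partial_{\hat W}E,\partial_{\hat S}E)&=K\big[(L_1,L_2)(\gamma I+O(t))+O\big((w^2+t^{n-1})\sqrt{t/K}\big)\big],\\
\partial_wE&=w\,[K\Gamma^2+O(1)],\\
\partial_vE&=\partial_v\Phi+Kv\;O(|L_1|+|L_2|+w^2+t^n).
\end{aligned}
\tag{12}
$$

The function $f=\alpha E-(K-1)\ln v-\ln w$ attains a minimum on the box. On the faces $\hat W=\hat W_0\pm\delta$, we have $\partial_{\hat W}E=K[\pm\gamma^2\delta+O(\delta^2)]$, and the same holds for $\hat S$. The minimum avoids these four faces, so the first line of (12) vanishes at it.

At the minimum we also have $\partial_wf\le0$ and $\partial_vf\le0$. The former gives $w^2\le C/(\alpha K)$. The first line of (12) then gives $|L_1|+|L_2|\le Ct^{n-1}\sqrt{t/K}\le Ct^n$. The last line becomes $\partial_vE\asymp Kvt^{n-1}$, whence $v^{2n}\le C/\alpha$. For large $\alpha_0$, the minimum is thus interior, and it satisfies
$$
\alpha v^2t^{n-1}\asymp1,\qquad|L_1|\le Ct^n,\qquad|L|\le C(t^{n-1/2}+\alpha^{-1/2}).
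\tag{13}
$$
In particular, Eq. (4) follows from (8).

The function $f$ is invariant under permutations of the teacher units. It is also invariant under simultaneous permutations of the students, the $\xi_i$ and the $\eta_i$. The fixed space of these symmetries is (10), and the gradient at a fixed point lies in that space. Our point is therefore stationary for the unrestricted $f$.

It remains to prove stability. Since $-\ln\det V$ is convex, it suffices to show that $E$ has a positive definite Hessian. Along $D+\theta H$, the second derivative of $\frac12|L|^2$ is at least $\sum_iL\cdot\partial_\theta^2\ell(u_i)$. The $\xi_i$-component of $\partial_\theta^2\ell(u_i)$ is $O(|H_i|^2)$. The rest of $\ell(u_i)$ is odd in $d_i$, so its second derivative has length $O(\sqrt t\,|H_i|^2)$. By (13) and Lemma 2,
$$
\nabla^2E\ \succeq\ \nabla^2\Phi-C\big(t^n+\sqrt{t/\alpha}\big)I .
\tag{14}
$$

For $n=1$ we have $\nabla^2\Phi=\lambda I$, so the right side is positive definite. To obtain the minimum of $E$, set $v=w=0$ and minimize over $\hat W,\hat S$ alone. The derivatives in $v$ and $w$ vanish by evenness, and (14) holds with $\alpha=\infty$. This proves (c).

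For binary inputs we need a lower bound on the Hessian of (9). Perturb $W,G$ by $\theta\dot W,\theta\dot G$, where $\dot W$ has only off-diagonal entries. Put $b=\hat W/K$ and $s_i=\sum_j\dot W_{ij}$. After we drop a sum of squares arising from the first term, the coefficient of $\theta^2$ in (9) is $\mathcal A+\sum_i\mathcal B_i$, where
$$
\begin{aligned}
\mathcal A&=\sum_{i<j}|\dot W_{ij}G_i+\dot W_{ji}G_j+b(\dot G_i+\dot G_j)|^2,\\
\mathcal B_i&=3b^2(s_i^2-|\dot W_i|^2)+2b\sum_j\dot W_{ij}(G_i+G_j)\cdot\dot G_i+|G_i|^2|\dot G_i|^2+2(G_i\cdot\dot G_i)^2 .
\end{aligned}
$$

Write $G_j=\bar G+v\,o_j$, with $o_j\perp\bar G$ and $o_i\cdot o_j=\delta_{ij}-1/K$. For $p_1=G_i\cdot\dot G_i$ and $p_2=\bar G\cdot\dot G_i$,
$$
3b^2s_i^2+2bs_i(p_1+p_2)\ge-\tfrac13(p_1+p_2)^2\ge-p_1^2-\tfrac12p_2^2 .
$$
Further, $|\bar G|\le|G_i|$, $|\sum_j\dot W_{ij}o_j|\le|\dot W_i|$ and $v^2\le2|G_i|^2$. It follows that
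$$
\mathcal B_i\ge\tfrac12|G_i|^2|\dot G_i|^2-3b^2|\dot W_i|^2-2|b|v|\dot W_i||\dot G_i|\ge ct|\dot G_i|^2-CK^{-2}|\dot W_i|^2 .
$$

For $\mathcal A$, use $|x+z|^2\ge\epsilon|x|^2-2\epsilon|z|^2$, valid for $0\le\epsilon\le\frac12$. It gives
$$
\mathcal A\ge\epsilon(1-2/K)v^2\|\dot W\|^2-C\epsilon K^{-1}\|\dot G\|^2 .
$$
Since $t\ge1/K$, the $\mathcal B_i$ absorb the last term if $\epsilon$ is a small constant. Thus $\nabla^2\Phi\succeq(cv^2-CK^{-2})I$. Inserting $v^2\asymp1/(\alpha t)$ into (14), we find
$$
\nabla^2E\ \succeq\ \frac1{\alpha t}\Big(c-C\alpha t^3-C\sqrt{\alpha t^3}\Big)I .
$$
Finally, $\alpha t^3\le4\alpha v^6+4\alpha K^{-3}\le C\alpha^{-1/2}+4\alpha K^{-3}$. The Hessian is therefore positive definite when $\alpha$ is large and $\alpha/K^3$ is small. This proves (b) and completes the proof of Theorem 1. ∎

So far only $K$ inputs were allowed to carry localized weight, and the examples did not appear. The next result establishes metastability in the actual network. Put $\zeta(J)=\max_i\|J_i^\perp\|_{\ell^3}$, which measures localization on the remaining inputs.

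**Theorem 2.** *Fix $\mu$ and $K$. The following statements hold with probability tending to one over the examples as $N\to\infty$.*

*(i) Fix $\alpha$ and a strict local minimum $U^\circ$ of $f$. Put $\operatorname{dist}(J)=\max\{\|U(J)-U^\circ\|,\zeta(J)\}$. For every sufficiently small $\epsilon>0$ there are $c,\beta_0>0$ with the following property. For fixed $0<\beta\le\beta_0$ and $P=\lfloor\alpha NK/\beta\rfloor$, the Gibbs weight of the shell $\{\epsilon\le\operatorname{dist}\le2\epsilon\}$ is at most $e^{-cN}$ times that of the core $\{\operatorname{dist}<\epsilon\}$.*

*(ii) Let $\lambda(\mu)>0$ and $K\ge K_0$. Let $J^\circ$ be the student given by the minimum $U^\circ$ of $E$ in Theorem 1(c). For every sufficiently small $\epsilon>0$ there are $c,C>0$, depending on $\mu,K,\epsilon$, such that for any choice of $P\ge CN$,*
$$
\varepsilon_t(J)\ge\varepsilon_t(J^\circ)+c\qquad\text{whenever }\|J-J^\circ\|=\epsilon .
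$$

To interpret (i), take any Markov chain that preserves the Gibbs measure and changes $\operatorname{dist}$ by at most $\epsilon$ per step. Start it from the Gibbs measure conditioned on the core. By a union bound, it leaves the core within $T$ steps with probability at most $Te^{-cN}$. By (ii), gradient flow on the spheres started at $J^\circ$ never moves a distance $\epsilon$, however large the training set is.

*Proof.* Replace $B_j$ by $\hat B_j$. Then replace the inputs $\xi_a$, $a>K$, one at a time by Gaussians, following Lindeberg. Each exchange changes $\varepsilon_g$ by at most a constant $C_K$ times the sum of the cubed absolute weights on that input. Uniformly in $J$, this gives
$$
|K\varepsilon_g(J)-E(U(J))|\le C_K\zeta(J)^3+o(1).
\tag{15}
$$

Under the uniform measure, the Wishart formula shows that $(W,R,(Q_{ij})_{i<j})$ has density $e^{o(N)}(\det V)^{N-3K-1}$. Given $U$, each $J_i^\perp$ is uniform on a sphere of radius at most one in dimension $N-2K$. The $\ell^3$ norm is 1-Lipschitz and has mean $O(N^{-1/6})$ there. Lévy's concentration inequality therefore gives $\Pr(\zeta\ge x\mid U)\le e^{-Nx^2/2+o(N)}$ for each $x>0$.

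For a set of students, let $Z$ and $Z_0$ be the integrals over it of $e^{-\beta P\varepsilon_t}$ and $e^{-\beta P\varepsilon_g}$. Choose $\epsilon$ with $2\alpha C_K\epsilon\le\frac14$. Laplace's method and (15) give
$$
Z_0(\text{core})\ge e^{-Nf(U^\circ)-o(N)},\qquad Z_0(\text{shell})\le e^{-N\min[f(U)+x^2/4]+o(N)} .
\tag{16}
$$
The minimum is taken over $x\ge0$ and $U$ with $\epsilon\le\max\{\|U-U^\circ\|,x\}\le2\epsilon$. For small $\epsilon$ it exceeds $f(U^\circ)$.

The error on one example lies in $[0,2K]$. Hoeffding's lemma bounds the expectation of $e^{\pm\beta P(\varepsilon_t-\varepsilon_g)}$ by $e^{\alpha\beta K^3N/2}$. The same bound holds for the expectation of $Z/Z_0$ and, by Jensen's inequality, for that of $Z_0/Z$. Markov's inequality gives $|\ln(Z/Z_0)|\le\alpha\beta K^3N$ for both sets, with probability tending to one. For small $\beta$ this proves (i).

In (ii), the minimum has $V=0$. Hence $\|J-J^\circ\|=\|U(J)-U^\circ\|\ge\zeta(J)$. By (15) and the positive Hessian, $K\varepsilon_g$ is larger at distance $\epsilon$ than at $J^\circ$ by at least $c\epsilon^2-C_K\epsilon^3-o(1)$. Symmetrization and the contraction principle [16], applied first to the square and then to $g$, bound the expectation of $\sup_J|\varepsilon_t-\varepsilon_g|$ by $C_K\sqrt{N/P}$. The bounded differences inequality [16] concentrates this supremum about its mean. Taking $\epsilon$ small and then $P/N$ large proves (ii). ∎

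Localization can also affect the equilibrium. For $K\to\infty$ and $\alpha<\alpha_c\approx69.09$, the solution of [2] is unspecialized, with $f/K\to\alpha(\frac13-\frac1\pi)$. The first bound in (16) does not require $U^\circ$ to be a minimum. Hence $\inf f$ is an upper bound on the quenched value of $-N^{-1}\ln Z$ in the limit $N\to\infty$, then $\beta\to0$.

**Proposition 3.** *Let $41\le\alpha\le69$. For ternary inputs with sufficiently small $p$,*
$$
\limsup_{K\to\infty}K^{-1}\inf f<\alpha\left(\tfrac13-\tfrac1\pi\right).
$$

*Proof.* In (10), fix $v^2=q\in(0,1)$ and take $w=K^{-1/2}$. As $K\to\infty$, the field $u_1\cdot X$ tends in $L^2$ to $x=\sqrt{1-q}\,\xi_1+\sqrt q\,\eta_1$. The identities (11) remain valid, and $\Gamma,\tilde\Gamma\to\langle g'(x)\rangle>0$. We can therefore fix $\hat W,\hat S$ so that $|L|^2=o(K)$. By Lemma 1, the pair terms in (6) sum to $O(1/K)$. Hence
$$
f/K\to\tfrac\alpha2\left[\tfrac13-\tfrac1\pi+\langle(\Pi g(x))^2\rangle\right]-\tfrac12\ln q .
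$$
As $p\to0$, $\xi_1$ tends to zero in probability. The upper limit of $\langle(\Pi g(x))^2\rangle$ is then at most the squared distance of $g(\sqrt q\,\eta_1)$ from the multiples of $\eta_1$, which is
$$
k_0(q)=\frac2\pi\Big[\arcsin\frac q{1+q}-\frac q{1+q}\Big].
$$
We have $k_0(1)=\frac13-\frac1\pi$ and $k_0'(1)=(2/\sqrt3-1)/(2\pi)>1/41$. Taking $q$ slightly below one, and then $p$ small, gives the claim. ∎

In summary, the mean and variance of the inputs do not determine the high-temperature phases of large soft-committee machines. For Gaussian inputs, no unspecialized minimum survives beyond $P=(4\pi+o(1))NK^2/\beta$. For binary inputs, one survives to at least $P\propto NK^4/\beta$. For the symmetric laws with $\lambda>0$, one survives for arbitrarily large $P$, and the training error has a barrier around it at zero temperature.

These states exist in addition to the delocalized state of [2], whose instability is unchanged. We have not shown that training from a random start reaches them; on-line learning from such a start remains delocalized over $O(N)$ steps [8]. Our constants are not explicit and depend on the input law. It remains open whether some unspecialized minimum survives for all $P$ with binary inputs, and what the exact equilibrium is in the range of Proposition 3.
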